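# Global Convergence of Plain Policy Gradient for Multivariable LQG Control via Over-parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most direct way to learn a linear quadratic Gaussian (LQG) controller is gradient descent on its three state-space matrices. The cost is not coercive and has suboptimal stationary points, so existing global guarantees for general plants change the cost, the update or the parameterization. We show that over-parameterization suffices. Take any stabilizing controller and append a delay line whose weights equal a fixed scalar $\gamma$, where $1-1/p<\gamma^2<1$ and $p$ is the number of sensors. With an infinite line, gradient flow remains stabilizing and its cost converges to the global minimum. With a long finite line, gradient descent with a small fixed step reaches any prescribed accuracy. After one change of realization, a gradient flow of finite order converges to the exact minimum. The results hold for every regular discrete-time instance, with any numbers of inputs and outputs, and without genericity assumptions.

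## 1 Introduction

**1) Background and Motivation:** Policy gradient finds the optimal gain of the linear quadratic regulator (Fazel et al., 2018). When only noisy outputs are measured, the problem becomes LQG control and the controller needs memory. Whether plain gradient descent on the controller matrices can be guaranteed to reach the optimal cost has been open since the landscape analysis of Tang et al. (2023). There are two obstacles. A nearly hidden closed-loop mode can reach the stability boundary at finite cost, and there are suboptimal stationary points. Full-order LQG is now known to have no spurious local minima (Zheng and Tang, 2026), but this removes neither obstacle. As Sadamoto and Tanaka (2025) point out, even convergence to a stationary point is not guaranteed.

Gao et al. (2022) met a similar pair of obstacles when training ReLU implicit networks, which apply one weight matrix infinitely many times. They scaled that matrix by a fixed $\gamma<1$ and made the network wide. The recursion then stays well-posed without projections, and the Gram matrix of the features seen by the linear readout stays nondegenerate, which forces convergence.

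A dynamic controller also applies one matrix infinitely many times and ends in a linear readout. We carry the plan of Gao et al. over to this setting. Their proof keeps the weights close to initialization. We cannot expect that here, since a stable initial controller may have to become unstable to be optimal. We use instead that training changes the $\gamma$-scaled matrix only by a compact operator, together with a conservation law.

**2) Preliminaries of LQG Control:** The plant and the controller $\theta=(F,G,H)$ are
$$x_{j+1}=Ax_j+Bu_j+w_j,\quad y_j=Cx_j+v_j,\qquad \xi_{j+1}=F\xi_j+Gy_j,\quad u_j=H\xi_j .$$
Here $x_j\in\mathbb R^n$, $u_j\in\mathbb R^q$, $y_j\in\mathbb R^p$, and the pairs $(w_j,v_j)$ are i.i.d. centered Gaussian vectors. The dimension of $\xi_j$ is the *order* of the controller. The cost $J(\theta)$ is the stationary mean of a positive semidefinite quadratic form in $(x_j,u_j)$. Let $J^\star$ be its minimum over stabilizing controllers of all orders.

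**Assumption 1 (Regular instance).** The control and filter Riccati equations have stabilizing solutions. Thus their gains $K,L$ make $A-BK$ and $A-LC$ Schur stable, and the effective input weight $\Lambda$ and the innovation covariance $\Omega$ are positive definite.

This holds under the usual stabilizability, detectability and definiteness conditions. The Kalman predictor satisfies
$$\hat x_{j+1}=A\hat x_j+Bu_j+Le_j,\qquad y_j=C\hat x_j+e_j,$$
where $e_j$ is white with covariance $\Omega$. By the separation theorem (Åström, 1970), every stabilizing controller satisfies
$$f(\theta):=J(\theta)-J^\star=\mathbb E\|\Lambda^{1/2}(u_j+K\hat x_j)\|^2. \tag{1}$$
The matrices $K,L,\Lambda,\Omega$ appear only in the analysis.

**3) Main Results:** We study $\dot\theta=-\nabla J(\theta)$ and $\theta_{k+1}=\theta_k-\alpha\nabla J(\theta_k)$, with all entries of $F,G,H$ trained in the Euclidean metric. The analysis rests on two observations.

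First, an infinite delay line allows the initial controller to be *balanced*, meaning $F^*F+H^*H=FF^*+GG^*$. Gradient flow preserves this identity. It forces a mode that approaches the unit circle to decouple from the other states, and we show that decoupling cannot be completed in finite time.

Second, the line supplies a conserved *surplus* $\|G\|_F^2-\|H\|_F^2=p\gamma^2$. No balanced controller of finite order has a nonzero surplus. A surplus above $p-1$ forces the state to retain the history of all $p$ sensors, which keeps the Gram matrix nondegenerate uniformly in time.

Our contributions are the following.

(i) At infinite width, gradient flow exists for all time and $J\to J^\star$ (Theorem 1).

(ii) At large finite width, fixed-step gradient descent reaches $J\le J^\star+\varepsilon$ through stabilizing controllers, from an open set of initial points (Theorem 2).

(iii) With one change of realization, gradient flow at finite order achieves $J\to J^\star$ (Theorem 3).

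The initialization uses the given stabilizing controller and no other information about the plant. The guarantees are qualitative: we do not bound the required width, step size or time.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $P^\perp=I-P$ for an orthogonal projection $P$. Spaces are real and are complexified when needed. Matrix functions on the unit circle carry the $L^s$ norms of their pointwise Frobenius norm, for normalized arc length, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. For $Q(z)=\sum_{j\ge1}Q_jz^{-j}$, put
$$\partial Q=-zQ',\qquad \sigma(Q)^2=\langle Q,\partial Q\rangle=\sum_j j\|Q_j\|_F^2 .$$
The constant $c$ may change from line to line.

## 2 Well-Posedness and Gradient Computation

Let $\mathcal F=\ell^2(\mathbb N;\mathbb R^p)$, let $S$ be the forward shift on $\mathcal F$, and let $E:\mathbb R^p\to\mathcal F$ embed the first stage. Then $S^*S=I$, $E^*S=0$ and $SS^*=I-EE^*$.

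**Lemma 2.1.** Let $0\le\gamma<1$. Every finite-order controller has a minimal realization $(F_0,G_0,H_0)$, of some order $r$, such that
$$F_0F_0^*+G_0G_0^*=F_0^*F_0+H_0^*H_0+\gamma^2N_1N_1^*. \tag{2}$$
Here the $p$ columns of $N=\begin{bmatrix}N_1\\N_2\end{bmatrix}$ form an orthonormal basis of $\ker[F_0\ \ G_0]$.

All lemmas are proved in the appendix.

**Assumption 2 (Initialization).** Fix $\gamma\in(0,1)$ with $\gamma^2>1-1/p$. Realize any stabilizing controller as in Lemma 2.1, and define on $\mathbb R^r\oplus\mathcal F$
$$F(0)=\begin{bmatrix}F_0&0\\ \gamma EN_1^*&\gamma S\end{bmatrix},\qquad G(0)=\begin{bmatrix}G_0\\ \gamma EN_2^*\end{bmatrix},\qquad H(0)=[H_0\ \ 0].$$
The initialization of finite order $m=r+p\ell$ keeps the first $\ell$ stages of $\mathcal F$.

The added states do not affect $u$ at initialization, so stability and cost are unchanged. For a stable plant one can take $r=0$ and $\theta(0)=(\gamma S,\gamma E,0)$.

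### 2.1 The closed loop and well-posedness

We treat two settings together. The controller state space $\mathcal H$ is either $\mathbb R^r\oplus\mathcal F$, with $F_\circ=0\oplus\gamma S$, or finite-dimensional, with $F_\circ=0$. Parameters range over triples with $\|F-F_\circ\|_F<\infty$, with the Hilbert–Schmidt metric. Put
$$\mathcal A=\begin{bmatrix}A&BH\\GC&F\end{bmatrix},\quad \mathcal B=\begin{bmatrix}I&0\\0&G\end{bmatrix},\quad \mathcal C=\begin{bmatrix}I&0\\0&H\end{bmatrix},\quad U=\Lambda^{1/2}[K\ \ I],\quad V=\begin{bmatrix}L\\I\end{bmatrix}\Omega^{1/2}.$$
Call $\theta$ *stabilizing* if $\mathcal A$ has spectral radius less than one. Then (1) reads
$$f(\theta)=\|Q\|_{L^2}^2,\qquad Q=UTV,\qquad T(z)=\mathcal C(z-\mathcal A)^{-1}\mathcal B .$$
The stabilizing set is open and $f$ is smooth on it. Along gradient flow $\dot f=-\|\nabla f\|^2$, so
$$\int\|\nabla f\|^2\,dt\le f(\theta(0)),\qquad \|\theta(t)-\theta(t')\|_F^2\le |t-t'|\,f(\theta(0)). \tag{3}$$
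Write $\kappa(\theta)=\|G\|_F^2-\|H\|_F^2$ for the surplus.

**Lemma 2.2 (Conservation).** Gradient flow conserves $FF^*+GG^*-F^*F-H^*H$ and $\kappa$. The infinite-width initialization is balanced and has $\kappa=p\gamma^2$.

For balanced $\theta$, every $z\in\mathbb C$, every vector $v$ and every finite-rank orthogonal projection $\Pi$ satisfy
$$\|(z-F)v\|^2+\|Hv\|^2=\|(z-F)^*v\|^2+\|G^*v\|^2, \tag{4}$$
$$\|\Pi^\perp F\Pi\|_F^2+\|H\Pi\|_F^2=\|\Pi F\Pi^\perp\|_F^2+\|\Pi G\|_F^2. \tag{5}$$
The first identity follows by expansion, and the second by taking the trace against $\Pi$.

**Lemma 2.3 (Well-posedness).** In both settings, gradient flow from a balanced stabilizing point exists and is stabilizing for all $t\ge0$.

### 2.2 Gradient computation

Define $\omega(z)=1+\|Q(z)\|_F$ and
$$X=[0\ \ I](z-\mathcal A)^{-1}\mathcal B,\qquad Y=\mathcal C(z-\mathcal A)^{-1}\begin{bmatrix}0\\I\end{bmatrix},$$
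$$T_y=[C\ \ 0]\,T+[0\ \ I],\qquad T_u=T\begin{bmatrix}B\\0\end{bmatrix}+\begin{bmatrix}0\\I\end{bmatrix}.$$

**Lemma 2.4 (Gradients).** Let $\theta$ be stabilizing. The identities below hold wherever their terms are defined. The bounds hold on $|z|=1$, with constants depending only on the instance.

(i) $\|T\|+\|T_y\|+\|T_u\|\le c\,\omega$.

(ii) $(z-F)X=GT_y$, $\;Y(z-F)=T_uH$, and $zUYXV=\partial Q+O(\omega^2)$. Both $HX$ and $YG$ are submatrices of $T$.

(iii) The derivative of $f$ in the direction $(\delta F,\delta G,\delta H)$ is $2\langle Q,\delta Q\rangle$, where
$$\delta Q=U\,(Y\,\delta F\,X+Y\,\delta G\,T_y+T_u\,\delta H\,X)\,V.$$

(iv) If $\theta$ is balanced, each column $v$ of $X(z)$ or $Y(z)^*$ satisfies
$$\|(z-F)v\|+\|(z-F)^*v\|+\|Hv\|\le c\,(1+\|G\|+\|H\|)\,\omega(z).$$

(v) The function $R=U[T_u\ \ YG]$ has a stable proper rational right inverse $R^\sharp$ that does not depend on $\theta$.

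## 3 Global Convergence of the Gradient Descent Method

### 3.1 Continuous time analysis

Identify $\mathcal F$ with the row functions $\sum_{j\ge1}a_j^*z^{-j}$, so that $S$ is multiplication by $z^{-1}$. An element of $\mathcal F$ represents a linear function of the normalized past innovations. Define the feature map and its Gram matrix by
$$\Xi:\mathcal H\to\mathcal F,\qquad \Xi\varphi=\varphi^*XV,\qquad \Gamma=\Xi\Xi^* .$$
Thus $\Xi\varphi$ represents the readout $\varphi^*\xi_j$. The operator $\Gamma$ has finite trace, so it is not bounded below. Lemma 3.2 is the substitute for a bound on its least eigenvalue.

**Lemma 3.1.** If $\theta$ is balanced and stabilizing, with $f(\theta)\le f_0$ and $0\le\kappa\le p$, then $\|G\|_F+\|H\|_F\le c$. The constant depends only on $f_0$ and the instance.

**Lemma 3.2 (The Gram matrix does not degenerate).** Let $1-1/p<\gamma^2<1$. For all $f_0,\varepsilon>0$ and $a\in\mathcal F$ there is $\tau>0$ such that
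$$\|\mathbf 1_{[0,\tau)}(\Gamma)\,a\|\le\varepsilon$$
for every balanced stabilizing $\theta$ with $f(\theta)\le f_0$ and $\kappa=p\gamma^2$. In particular, $\|\Xi\varphi-a\|\le\varepsilon$ for some $\varphi$ with $\|\varphi\|\le\tau^{-1/2}\|a\|$.

The next lemma prevents the error from escaping to long lags, where $\Gamma$ is small.

**Lemma 3.3.** Along a balanced gradient flow with $0\le\kappa\le p$, there are times $t_\nu\to\infty$ at which $\nabla f\to0$ while $\sigma(Q)$ and $\|Q\|_{L^4}$ stay bounded.

**Theorem 1 (Convergence of gradient flow).** Under Assumptions 1 and 2, the infinite-width gradient flow is stabilizing for all $t\ge0$, and $J(\theta(t))\to J^\star$.

*Proof.* Lemmas 2.2 and 2.3 give global existence. Take the times of Lemma 3.3, and mark values at time $t_\nu$ by the subscript $\nu$. By Lemma 2.4(i)–(ii), $R_\nu$ is bounded in $L^4$.

Fix $e=(e_1,e_2)\in\mathbb R^{q}\times\mathbb R^p$, $a\in\mathcal F$ and $\varepsilon>0$. Lemma 3.2 gives a bounded sequence $\varphi_\nu$ with $\|\Xi_\nu\varphi_\nu-a\|\le\varepsilon$. The directions
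$$(\delta F,\delta G,\delta H)=(G_\nu e_2\varphi_\nu^*,\ 0,\ e_1\varphi_\nu^*)$$
are bounded by Lemma 3.1, and they give $\delta Q=R_\nu e\,(\Xi_\nu\varphi_\nu)$. Since $\nabla f\to0$, we obtain $\langle Q_\nu,R_\nu e\,(\Xi_\nu\varphi_\nu)\rangle\to0$. Hölder's inequality with exponents $4,4,2$ then yields $\limsup_\nu|\langle Q_\nu,R_\nu e\,a\rangle|\le c\varepsilon$.

Let $\varepsilon\to0$. By linearity, $\langle Q_\nu,R_\nu\Phi\rangle\to0$ for every fixed matrix function $\Phi$ with rows in $\mathcal F$. Taking $\Phi=R^\sharp Zz^{-j}$, with $Z$ a constant matrix, shows that each Fourier coefficient of $Q_\nu$ tends to zero. The coefficients beyond $j_0$ contribute at most $\sigma(Q_\nu)^2/j_0$ to $f$. Hence $f(\theta(t_\nu))\to0$. Since $f$ is nonincreasing along the flow, the theorem follows. ∎

### 3.2 Discrete time analysis

A truncated line is unbalanced at its last stage. A large width makes this defect negligible over any fixed training time.

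**Theorem 2 (Convergence of gradient descent).** Under Assumptions 1 and 2, for every $\varepsilon>0$ there are $t_\varepsilon,\ell_\varepsilon,\delta_\varepsilon>0$ with the following property. Let $\ell\ge\ell_\varepsilon$ and $0<\alpha\le\delta_\varepsilon$. Run gradient descent at order $m=r+p\ell$ from any point within distance $\delta_\varepsilon$ of the initialization. Then the iterates up to $k=\lceil t_\varepsilon/\alpha\rceil$ are all stabilizing, and $J(\theta_k)\le J^\star+\varepsilon$.

*Proof.* Let $\theta(t)$ be the flow of Theorem 1, and choose $t_\varepsilon$ with $f(\theta(t_\varepsilon))\le\varepsilon/2$. Let $\mathcal P_\ell$ be the orthogonal projection onto parameter directions supported on the first $m$ states.

If $\theta-\theta(0)$ lies in the range of $\mathcal P_\ell$, the remaining states form a stable line that feeds nothing back. Thus $\theta$ is stabilizing exactly when its order-$m$ truncation is, and their costs agree. Order-$m$ gradient descent can therefore be written as
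$$\theta_{k+1}=\theta_k-\alpha\,\mathcal P_\ell\nabla f(\theta_k).$$

The arc $\{\theta(t):t\le t_\varepsilon+1\}$ is compact. It has a tube of positive radius inside the stabilizing set on which $\nabla f$ and $\nabla^2f$ are bounded. Since $\mathcal P_\ell\to I$ strongly,
$$\epsilon_\ell:=\sup_{t\le t_\varepsilon+1}\|(I-\mathcal P_\ell)\nabla f(\theta(t))\|\to0 .$$
While the errors $d_k=\|\theta_k-\theta(k\alpha)\|_F$ are smaller than the radius of the tube, they obey
$$d_{k+1}\le(1+c\alpha)d_k+\alpha\epsilon_\ell+c\alpha^2 .$$
Hence $d_k\le c'(d_0+\epsilon_\ell+\alpha)$ for $k\alpha\le t_\varepsilon+1$, with $c'$ independent of $\ell$ and $\alpha$. For large $\ell_\varepsilon$ and small $\delta_\varepsilon$, induction keeps the iterates in the tube, and the last one has $f\le\varepsilon$. ∎

By Gronwall's inequality, the same argument applies to the order-$m$ gradient flow on $[0,t_\varepsilon]$.

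### 3.3 Exact convergence at finite order

**Lemma 3.4.** There is $\varepsilon_0>0$, depending only on the instance, with the following property. Gradient flow from any balanced stabilizing controller of any finite order with $f<\varepsilon_0$ satisfies $f\to0$.

**Theorem 3.** Under Assumptions 1 and 2 there are $t_0$ and $\ell_0$ such that the following holds for all $\ell\ge\ell_0$. Run gradient flow at order $r+p\ell$ until time $t_0$. Replace the controller by a balanced minimal realization of the same transfer function, and continue the flow. Then the controller is stabilizing at all times and $J\to J^\star$.

*Proof.* Apply the flow version of Theorem 2 with $\varepsilon=\varepsilon_0/2$. The new realization exists by Lemma 2.1 with $\gamma=0$. Now apply Lemmas 2.3 and 3.4. ∎

The change of realization uses only the controller's own matrices.

## 4 Special Cases

Two learning problems fit Assumption 1, so Theorems 1–3 apply to both.

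**Output estimation.** Take $A$ stable, $B=0$, nonsingular measurement noise and cost $\|u-C_0x\|^2$. Then $K=-C_0$ and $\Lambda=I$. Unregularized gradient descent thus approaches the risk of the Kalman predictor.

**Learning a linear system with a linear recurrent network.** In addition take $C=0$, $w_j=B_0v_j$ and $v_j\sim\mathcal N(0,I)$. Then $L=B_0$, $\Omega=I$ and
$$f=\|H(z-F)^{-1}G-C_0(z-A)^{-1}B_0\|_{L^2}^2 .$$
The single initialization $(\gamma S,\gamma E,0)$ therefore learns every stable strictly proper multivariable system, without projections.

## 5 Related Works

Tang et al. (2023) described the stabilizing set and the stationary points of LQG. Zheng et al. (2022) proposed a perturbed method for escaping high-order saddles. Zheng and Tang (2026) excluded spurious local minima at full order. Umenberger et al. (2022) proved global convergence for continuous-time output estimation, using a regularizer and repeated reconditioning.

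Other guarantees leave the state-space parameterization. Sadamoto and Nakamata (2023) and Sadamoto and Tanaka (2025) use input–output histories with injected noise. Fallah et al. (2025) use history policies in a subspace determined by the Kalman filter, and converge up to a truncation error. Li et al. (2025) optimize the infinite-dimensional Youla parameter. Several of these works give rates, which we do not. We know of no earlier global guarantee for the unmodified method on general multivariable plants. For system identification, Hardt et al. (2018) combined over-parameterization with a canonical form and projections.

The overall plan comes from Gao et al. (2022). Passing through an infinite-width flow is in the spirit of Chizat and Bach (2018). Norm-balanced realizations and their variational construction are classical (Helmke, 1993). Conservation of balance is known for linear networks (Arora et al., 2018) and for coherent quantum LQG (Sichani et al., 2016), and Min et al. (2021) used conserved imbalance to prove convergence for linear networks.

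Inequality (12) below is modeled on the theorem of Berger and Shaw (1973), by which the self-commutator of a hyponormal contraction with $d$ cyclic vectors has trace at most $d$. This is the origin of the condition $p\gamma^2>p-1$.

## 6 Conclusion and Future Work

A $\gamma$-scaled delay line removes both obstacles to plain policy gradient for LQG. Balance prevents loss of stability, and the surplus prevents loss of information. Three questions remain. The first is to bound the width, step size and time. The second is whether the change of realization in Theorem 3 can be dropped. The third is whether the lower bound on $\gamma$ is necessary when $p\ge2$.

## A Appendix

We use standard perturbation theory for isolated eigenvalues (Kato, 1966). We also use the inequality of Henrici (1962): a $d\times d$ matrix $Z$ with eigenvalues $\lambda_i$ satisfies
$$\|Z\|_F^2\le\sum_i|\lambda_i|^2+\sqrt{(d^3-d)/12}\;\|Z^*Z-ZZ^*\|_F. \tag{6}$$

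### A.1 Proof of Lemma 2.1

Start from any minimal realization. By controllability, $[F_0\ \ G_0]$ has full row rank, so its kernel has a basis $N$ with $p$ columns. For invertible $Z$ put $\theta_Z=(ZF_0Z^{-1},ZG_0,H_0Z^{-1})$. The corresponding kernel is spanned by $N_Z=\operatorname{diag}(Z,I)N$. Consider
$$\phi(Z)=\|\theta_Z\|_F^2-\gamma^2\log\det(N_Z^*N_Z).$$

The controllability matrix of $\theta_Z$ is $Z$ times a fixed matrix of full row rank. Its observability matrix is a fixed matrix of full column rank times $Z^{-1}$. Hence $\|Z\|+\|Z^{-1}\|\le c(1+\|\theta_Z\|_F)^r$. The log-determinant is at most $c+2p\log(1+\|Z\|)$. So the sublevel sets of $\phi$ in $GL_r$ are compact, and $\phi$ has a minimizer.

Change coordinates so that the minimizer is $I$, and take $N$ orthonormal. For symmetric $Z$,
$$0=\tfrac{d}{ds}\phi(e^{sZ})\big|_{s=0}=2\operatorname{tr}\big[Z(F_0F_0^*-F_0^*F_0+G_0G_0^*-H_0^*H_0-\gamma^2N_1N_1^*)\big].$$
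This gives (2). ∎

### A.2 Proof of Lemma 2.2

The cost is invariant under $\theta\mapsto(e^{sZ}Fe^{-sZ},e^{sZ}G,He^{-sZ})$. Differentiating for all finite-rank $Z$ gives
$$(\nabla_Ff)F^*-F^*\nabla_Ff+(\nabla_Gf)G^*-H^*\nabla_Hf=0 .$$
Adding the adjoint gives the first conservation law. Taking $Z=I$ gives the second.

At initialization, $F_0N_1+G_0N_2=0$ and $N^*N=I$. Therefore
$$FF^*+GG^*=(F_0F_0^*+G_0G_0^*)\oplus\gamma^2I,$$
$$F^*F+H^*H=(F_0^*F_0+H_0^*H_0+\gamma^2N_1N_1^*)\oplus\gamma^2I .$$
These agree by (2). The trace of (2) gives $\kappa=\gamma^2(\|N_1\|_F^2+\|N_2\|_F^2)=p\gamma^2$. ∎

### A.3 Proof of Lemma 2.4

(i) The function $T$ maps $(a,b)$ to $(x,u)$ in the loop $zx=Ax+Bu+a$, $y=Cx+b$. Define $\hat x=(z-A+LC)^{-1}(Ly+Bu)$ and $e=y-C\hat x$. Then
$$x-\hat x=(z-A+LC)^{-1}(a-Lb),\qquad e=C(x-\hat x)+b .$$
The pair $(\hat x,\xi)$ obeys the closed loop driven by $e$, so $\zeta:=u+K\hat x=\Lambda^{-1/2}Q\Omega^{-1/2}e$. Finally $\hat x=(z-A+BK)^{-1}(B\zeta+Le)$. Both fixed resolvents are bounded on the circle, which proves (i).

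(ii) The first two identities are the second block row and the second block column of the resolvent equations. The submatrix claim follows from the definitions. Also
$$-T'=\mathcal C(z-\mathcal A)^{-2}\mathcal B=YX+T\begin{bmatrix}I\\0\end{bmatrix}[I\ \ 0]\,T,$$
and the last term is $O(\omega^2)$ by (i).

(iii) Differentiate $\mathcal C(z-\mathcal A)^{-1}\mathcal B$ and collect terms.

(iv) Parts (i) and (ii) bound the left side of (4) for columns of $X$, and its right side for columns of $Y^*$.

(v) Given $\zeta$, put $x=(z-A+BK)^{-1}B\zeta$, $d_u=\zeta-Kx$ and $d_y=-Cx$. Then $(z-\mathcal A)(x,0)=\mathcal B(Bd_u,d_y)$. Hence $R(d_u,d_y)=U(x,d_u)=\Lambda^{1/2}\zeta$. Let $R^\sharp$ be the map $\Lambda^{1/2}\zeta\mapsto(d_u,d_y)$. ∎

### A.4 Proof of Lemma 2.3

Let $\theta_*$ be a limit of balanced stabilizing points with bounded cost. Steps 1–3 describe $\theta_*$ and the balanced stabilizing points near it. Constants may depend on $\theta_*$.

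**Step 1: marginal modes decouple.** Put
$$Z_j=\begin{bmatrix}(I-F^*F)^2F^j\\HF^j\end{bmatrix},\qquad \mathcal H_0=\bigcap_{j\ge0}\ker Z_j(\theta_*).$$
The operator $I-F^*F$ is a compact perturbation of a uniformly positive one, so $d=\dim\mathcal H_0$ is finite. At $\theta_*$, the space $\mathcal H_0$ is $F$-invariant and $F^*F=I$ on it. It therefore reduces $F$, and balance gives $G^*=0$ on it. Thus $\theta_*=\theta_1\oplus(F_2,0,0)$ with $F_2$ orthogonal.

We claim that $\theta_1$ is stabilizing. In $|z|>\gamma$, the spectrum of $\mathcal A(\theta_*)$ consists of isolated eigenvalues of finite multiplicity. These move continuously, so none has modulus above one.

Suppose $\mathcal A(\theta_1)$ has an eigenvalue $\lambda$ with $|\lambda|=1$. By Lemma 2.4(i) and Fatou's lemma, the function $T$ of $\theta_1$ lies in $L^2$, so it has no pole at $\lambda$. Apply the Hautus test on the spectral subspace of $\lambda$. It gives an eigenvector of $\mathcal A(\theta_1)$ killed by $\mathcal C$, or an eigenvector of its adjoint killed by $\mathcal B^*$. That vector has the form $(0,v)$ with $0\ne v\perp\mathcal H_0$, and one side of (4) vanishes at $z=\lambda$. Then both sides vanish, so $v$ lies in the complexification of $\mathcal H_0$. This contradiction proves the claim.

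If $d=0$, then $\theta_*$ is stabilizing. Assume from now on that $d\ge1$.

**Step 2: a barrier.** Choose $j_0$ with $\bigcap_{j\le j_0}\ker Z_j(\theta_*)=\mathcal H_0$. At $\theta_*$, the operator $\sum_{j\le j_0}Z_j^*Z_j$ dominates $(I-F^*F)^4$. Zero is therefore isolated in its spectrum, and it is uniformly positive on $\mathcal H_0^\perp$. For large $\mu$, the operator
$$\Delta=I-F^*F+\mu\sum_{j\le j_0+1}Z_j^*Z_j$$
at $\theta_*$ is zero on $\mathcal H_0$ and at least $I$ on $\mathcal H_0^\perp$.

Near $\theta_*$, let $\Pi$ be the spectral projection for the $d$ small eigenvalues of $\Delta$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\mathcal A$ near the unit circle. Put
$$\Psi=\operatorname{tr}(\Pi\Delta),\qquad b^2=\sum_{j\le j_0+1}\|Z_j\Pi\|_F^2,\qquad s=\sum_i(1-|\lambda_i|^2).$$
The function $\Psi$ is smooth, $\Psi(\theta_*)=0$, and its differential is $\operatorname{tr}(\Pi\,\delta\Delta)$. In the rest of this step the constants are independent of $\mu$, although the neighborhood may depend on $\mu$.

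We have $Z_j\Pi^\perp F\Pi=Z_{j+1}\Pi-Z_j\Pi F\Pi$. Uniform positivity therefore gives $\Pi^\perp F\Pi=O(b)$. Also $H\Pi=O(b)$, so by (5)
$$\Pi^\perp F\Pi,\quad \Pi F\Pi^\perp,\quad H\Pi,\quad \Pi G\quad\text{are all }O(b). \tag{7}$$

Let $F_\Pi$ be the compression of $F$ to $\operatorname{ran}\Pi$. Compressing the balance identity gives $F_\Pi^*F_\Pi-F_\Pi F_\Pi^*=O(b^2)$. With respect to $\operatorname{ran}\Pi$ and its complement, $\mathcal A$ has off-diagonal blocks of size $O(b)$ and diagonal blocks with separated spectra. The spectral subspace of the $\lambda_i$ is thus the graph of an $O(b)$ operator over $\operatorname{ran}\Pi$. So the $\lambda_i$ are the eigenvalues of a matrix $F_\Pi+O(b^2)$. By (6) and (7),
$$\operatorname{tr}\big(\Pi(I-F^*F)\big)\ge s-c_1b^2 .$$
Fix $\mu\ge c_1+1$. Then
$$\Psi\ge s+b^2>0. \tag{8}$$

**Step 3: the direction $\nabla\Psi$ on the unit circle.** Write $\nabla\Psi=(\delta F,0,\delta H)$, and let $\delta Q$ be the corresponding variation. Call a product of factors $F$, $F^*$ and $\Pi$ a *word*. Differentiate $\operatorname{tr}(\Pi\Delta)$ at fixed $\Pi$. This shows that $\delta F+2F\Pi$ is a fixed linear combination of the operators
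$$w\,(I-F^*F)^2F^j\Pi\,w',\qquad w\,H^*HF^j\Pi\,w' \tag{9}$$
and their adjoints, where $w,w'$ are words and $j\le j_0+1$. Likewise $\delta H$ is a combination of operators $HF^j\Pi w$.

Let $|z|=1$ and let $v$ be a column of $X$ or $Y^*$. By Lemma 2.4(iv),
$$Fv=zv+O(\omega),\qquad F^*v=\bar zv+O(\omega),\qquad Hv=O(\omega).$$
Hence $\Delta v=O(\omega)$, and therefore
$$\Pi^\perp v=O(\omega). \tag{10}$$
Every word thus maps $v$ to a unimodular multiple of $v$ plus $O(\omega)$. Consequently $(I-F^*F)wv$ and $Hwv$ are $O(\omega)$.

Each operator in (9), and each adjoint, contains $(I-F^*F)^2$ or $H^*H$. One factor acts toward $X$ and the other toward $Y$, so the term contributes $O(\omega^2)$ to $\delta Q$. The contribution of $\delta H$ is also $O(\omega^2)$. Finally,
$$YF\Pi X=zYX-zY\Pi^\perp X-T_uH\Pi X=zYX+O(\omega^2).$$
Lemma 2.4(ii) now gives
$$\delta Q=-2\,\partial Q+O(\omega^2)\qquad(|z|=1). \tag{11}$$

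**Step 4: separating the slow poles.** Choose $\rho_1<1<\rho_2$ with $\rho_1\rho_2<1$, such that the spectrum of $\mathcal A(\theta_1)$ lies in $|z|<\rho_1$. On the circles $|z|=\rho_1$ and $|z|=\rho_2$, the resolvents of $\mathcal A$ and $F_\Pi$ are uniformly bounded near $\theta_*$.

On these circles, Lemma 2.4(ii) and (7) give $\Pi X=O(b)$ and $Y\Pi=O(b)$. Words commute with $\Pi$ up to $O(b)$, so $\Pi wX$ and $Yw\Pi$ are also $O(b)$. Since $Z_j\Pi=O(b)$, every term of $\delta Q$ is $O(b^2)$ there.

Let $Q^\circ$ be the function $Q$ of the controller compressed to $\operatorname{ran}\Pi^\perp$. It is analytic in $|z|\ge\rho_1$. The deleted states act on the rest only through $\Pi^\perp F\Pi X$ and $H\Pi X$. Hence $Q-Q^\circ=O(b^2)$ on both circles.

Split $Q=g+h$ and $\delta Q=\tilde g+\tilde h$, where $h$ and $\tilde h$ collect the principal parts at the $\lambda_i$. Cauchy's formula on the two circles bounds the coefficients of $z^{-j}$:
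$$\|g_j\|\le c\rho_1^j,\qquad\|\tilde g_j\|\le cb^2\rho_1^j,\qquad\|h_j\|+\|\tilde h_j\|\le cb^2\rho_2^j .$$
Thus $\langle Q,\delta Q\rangle=\langle h,\tilde h\rangle+O(b^2)$. The functions $g$, $\partial g$ and $\tilde g$ are bounded on the unit circle. So by (11), the function $\chi=\tilde h+2\partial h$ satisfies
$$\|\chi\|_{L^\infty}\le c(1+\|h\|_{L^\infty})^2 .$$

**Step 5: two bounds for rational functions.** Put $\sigma=\sigma(h)$. The Hankel matrix of a scalar entry of $h$ has rank at most $d$ and Hilbert–Schmidt norm at most $\sigma$. Its trace norm is thus at most $\sqrt d\,\sigma$. Two adjacent diagonals contain all the coefficients, and the absolute sum along each is at most the trace norm. Hence $\|h\|_{L^\infty}\le c\sigma$.

Next let $\beta(z)=\prod_i\big(\frac{z-\lambda_i}{1-\bar\lambda_iz}\big)^2$, and let $\psi$ be $h$ or $\chi$. Differentiation at most doubles pole multiplicities, so $\beta\psi$ is analytic in the closed disc. It is therefore orthogonal to $\psi$, which has only negative Fourier modes. Consequently
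$$\|\psi\|_{L^2}\le\|(1-\overline{\beta(0)}\beta)\psi\|_{L^2}\le\sqrt{1-|\beta(0)|^2}\,\|\psi\|_{L^\infty}\le\sqrt{2s}\,\|\psi\|_{L^\infty}.$$

**Step 6: conclusion.** Suppose the maximal flow in the stabilizing set ends at $t_*<\infty$. By (3) it converges to a point $\theta_*$. This point is not stabilizing, so $d\ge1$. For $t$ near $t_*$, Steps 4 and 5 give
$$\dot\Psi=-2\langle Q,\delta Q\rangle\ \ge\ 4\sigma^2-c\sqrt s\,\|h\|_{L^2}(1+\sigma)^2-cb^2 .$$
If $\sigma\le1$, then $\|h\|_{L^2}\le c\sqrt s$, so the middle term is at least $-cs$. If $\sigma>1$, the middle term is absorbed by $4\sigma^2$, because $\|h\|_{L^2}\le\|Q\|_{L^2}+c$ is bounded and $s\to0$.

In both cases (8) yields $\dot\Psi\ge-c\Psi$. A positive function satisfying this inequality cannot tend to zero in finite time. This contradicts $\Psi(\theta_*)=0$. ∎

### A.5 Proof of Lemma 3.1

In this subsection and the next, constants depend only on the instance, $f_0$ and $\gamma$.

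Define $M:\mathbb R^p\to\mathcal F$ by $Me=e^*\Omega^{-1/2}[C\ \ 0]TV$, and put $W=S^*-ME^*$. By Lemma 2.4(i), $\|M\|_F\le c$. Comparing the constant and strictly proper parts of $zXV=FXV+GT_yV$ gives
$$E^*\Xi=\Omega^{1/2}G^*,\qquad \Xi F^*=W\Xi .$$

For $0<\tau\le1$ define
$$P=P(\tau)=\mathbf 1_{[\tau,\infty)}(\Gamma),\qquad \Pi=\mathbf 1_{[\tau,\infty)}(\Xi^*\Xi),\qquad D=(\Gamma/\tau)^{1/2}P^\perp,\qquad \eta(\tau)=\|DE\|_F .$$
The projections $P$ and $\Pi$ have finite rank, $0\le D\le P^\perp$, and $\eta\le\sqrt p$. Write the polar decomposition as $\Xi=\Gamma^{1/2}O$, and put $\Xi^+=O^*\Gamma^{-1/2}P$. Then
$$\Xi\Xi^+=P,\qquad\Xi^+\Xi=\Pi,\qquad\|\Xi^+\|\le\tau^{-1/2},\qquad P^\perp\Xi=\Xi\Pi^\perp=\sqrt\tau\,DO .$$
Set $Z=\sqrt\tau\,O\Pi^\perp F^*\Pi\,\Xi^+$. From $\Xi F^*=W\Xi$ we get
$$\Pi F^*\Pi^\perp=\sqrt\tau\,\Xi^+PWDO,\qquad P^\perp WP=DZ .$$
Hence $\|\Pi^\perp F\Pi\|_F\le\|PWD\|_F$, while $\|Z\|_F\le\|\Pi F\Pi^\perp\|_F$ by definition. From $E^*\Xi=\Omega^{1/2}G^*$ we get $\|\Pi^\perp G\|_F^2\le c\tau\eta^2$. Identity (5) therefore implies
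$$\kappa+\|H\Pi^\perp\|_F^2+\|Z\|_F^2\le\|PWD\|_F^2+c\eta .$$

Let $P'\le P$ be any orthogonal projection, and put $\eta'=\|P'E\|_F$. The operators $ME^*D$ and $ME^*P'$ have trace norms at most $c\eta$ and $c\eta'$. Expanding the squares and using $SS^*=I-EE^*$ gives
$$\|PWD\|_F^2\le\|PS^*D\|_F^2+c\eta,$$
$$\|DZ\|_F^2\ge\|P^\perp WP'\|_F^2\ge\operatorname{rank}P'-\|PS^*P'\|_F^2-c\eta' .$$
Since $0\le D^2+P'\le I$, the number
$$\lambda:=\operatorname{tr}\big(PS^*(I-D^2-P')SP\big)=\operatorname{rank}P-\|PS^*D\|_F^2-\|PS^*P'\|_F^2$$
is nonnegative. Combining the last four displays gives
$$\kappa+\|H\Pi^\perp\|_F^2+\big(\|Z\|_F^2-\|DZ\|_F^2\big)+\lambda\ \le\ \operatorname{rank}P-\operatorname{rank}P'+c(\eta+\eta'). \tag{12}$$
All four terms on the left are nonnegative. Our *default* choice of $P'$ is the projection onto $\operatorname{ran}P\cap\ker E^*$. For this choice $\eta'=0$ and the rank difference is at most $p$.

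Take the default choice and $\tau=1$. Then (12) bounds $\|H\Pi^\perp\|_F$. Also
$$\|H\Pi\|_F\le\|\Xi H^*\|_F=\|HXV\|_{L^2}\le c .$$
Finally $\|G\|_F^2=\kappa+\|H\|_F^2$. ∎

### A.6 Proof of Lemma 3.2

We keep the notation of A.5. Fix any sequence $\theta_\nu$ satisfying the hypotheses. For a bounded sequence $a=(a_\nu)$ in $\mathcal F$, define the seminorms
$$|a|=\limsup_\nu\|a_\nu\|,\qquad \operatorname{def}(a)=\lim_{\tau\downarrow0}\ \limsup_\nu\|P_\nu(\tau)^\perp a_\nu\|\le|a| .$$
Call $a$ *readable* if $\operatorname{def}(a)=0$. Operators act on sequences termwise.

It suffices to show that constant sequences are readable. Indeed, a failure of the lemma would give points $\theta_\nu$ with $\|P_\nu(1/\nu)^\perp a\|>\varepsilon$, and then $\operatorname{def}(a)\ge\varepsilon$.

Since $\int_g^\infty g\tau^{-2}d\tau=1$ for $g>0$, the spectral theorem gives $\int_0^1\eta(\tau)^2\,d\tau/\tau\le p$. Thus, for all $\tau_0\le1$ and $\epsilon>0$,
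$$\text{each }\theta_\nu\text{ has a }\tau_\nu\in[\tau_0e^{-2p/\epsilon^2},\tau_0]\text{ with }\eta_\nu(\tau_\nu)\le\epsilon. \tag{13}$$

**Step 1: $W$ preserves readability.** For $\tau'\le\tau/2$ we have $D^2P(\tau')^\perp\le2(\tau'/\tau)(I-D^2)$. By (12) with the default choice,
$$\|P(\tau')^\perp WP(\tau)\|_F^2=\|P(\tau')^\perp DZ\|_F^2\le c\,\tau'/\tau .$$
Since $\|W\|\le c$, it follows that $\operatorname{def}(Wa)\le c\operatorname{def}(a)$.

**Step 2: $S$ preserves readability.** Put $\delta=p(1-\gamma^2)<1$ and
$$\vartheta=\sup\{\operatorname{def}(Sa):a\text{ readable},\ |a|\le1\}\le1 .$$
Take such an $a$ and any $\epsilon\in(0,1)$. Choose $\tau_0$ with $|P(\tau_0)^\perp a|\le\epsilon$, and choose $\tau_\nu$ by (13). At these thresholds, with the default $P'$, define
$$a'=Pa,\qquad a''=(D^2+P')Sa' .$$
Both sequences are readable, because the $\tau_\nu$ are bounded below. We have $|a-a'|\le\epsilon$ and $|E^*a''|\le\epsilon$. By (12), $\lambda\le\delta+c\epsilon$, and so
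$$|Sa'-a''|^2=|(I-D^2-P')Sa'|^2\le\delta+c\epsilon .$$

The sequence $a'-Wa''=S^*(Sa'-a'')+ME^*a''$ is readable by Step 1. Its size is at most $\sqrt{\delta+c\epsilon}+c\epsilon$. Since $I-SW=(E+SM)E^*$, we can write
$$Sa'=S(a'-Wa'')+a''-(E+SM)E^*a'' .$$
Therefore
$$\operatorname{def}(Sa)\le\vartheta\big(\sqrt{\delta+c\epsilon}+c\epsilon\big)+c\epsilon .$$
Letting $\epsilon\to0$ and taking the supremum over $a$ gives $\vartheta\le\sqrt\delta\,\vartheta$. Hence $\vartheta=0$.

It follows that readability is preserved under multiplication by any fixed absolutely summable power series in $z^{-1}$.

**Step 3: measurements and controls are readable.** Use (13) with $\tau_0=1$ and a small fixed $\epsilon$. Suppose that $\|PEe\|<\epsilon$ for some unit vector $e\in\mathbb R^p$. Let $P'$ project onto $\{a\in\operatorname{ran}P:E^*a\in\mathbb Re\}$. The rank difference is at most $p-1$, and $\eta'=\|P'Ee\|<\epsilon$. Then (12) gives
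$$p\gamma^2\le p-1+2c\epsilon,$$
which is false for small $\epsilon$.

So $E^*P$ has a right inverse of norm at most $1/\epsilon$. For each $e\in\mathbb R^p$ there is thus a readable $a$ with $E^*a_\nu=e$. By Steps 1 and 2, the sequence
$$a-SWa=(E+SM)e=z^{-1}e^*\Omega^{-1/2}T_yV$$
is readable. Hence the rows of $z^{-1}T_yV$ are readable. So are the rows of $HXV$, because $\|P(\tau)^\perp\Xi H^*\|\le\sqrt\tau\,\|H\|$ and $H$ is bounded by Lemma 3.1.

**Step 4: innovations are readable.** The Kalman predictor recovers the innovation from $y$ and $u$:
$$\Omega^{1/2}=T_yV-C(z-A+LC)^{-1}(LT_yV+BHXV).$$
Multiply by $z^{-1}$ and apply Steps 2 and 3. This shows that every constant sequence $Ee$ is readable. The vectors $S^jEe$ span a dense subspace of $\mathcal F$, and $\operatorname{def}\le|\cdot|$. So every constant sequence is readable.

For the last assertion of the lemma, take $\varphi=\Xi^+a$. ∎

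### A.7 Proof of Lemma 3.3

By (3), there are times $t_\nu\to\infty$ with $(1+t_\nu)\|\nabla f\|^2\to0$. Fix $\gamma_1\in(\gamma,1)$, and put $\Pi=\mathbf 1_{(\gamma_1^2,\infty)}(F^*F)$. This projection has finite rank, and
$$\|F\Pi\|_F\le\gamma\|\Pi\|_F+\|F-F_\circ\|_F\le\frac{\gamma}{\gamma_1}\|F\Pi\|_F+\|F-F_\circ\|_F .$$
By (3), $\|F\Pi\|_F\le c\sqrt{1+t}$. So the derivative of $f$ in the direction $(F\Pi,0,0)$ tends to zero along $t_\nu$.

For $|z|=1$ we have $I-F^*F=z(z-F)^*+F^*(z-F)$. Moreover $\|\Pi^\perp F^*\|\le1$, and $I-F^*F\ge1-\gamma_1^2$ on $\operatorname{ran}\Pi^\perp$. Lemmas 2.4(iv) and 3.1 therefore give $\Pi^\perp X=O(\omega)$ and $Y\Pi^\perp=O(\omega)$, uniformly in $t$. Hence
$$YF\Pi X=zYX-zY\Pi^\perp X-T_uH\Pi X=zYX+O(\omega^2).$$
This direction thus has $\delta Q=\partial Q+O(\omega^2)$.

The Sobolev embedding $H^{1/4}\subset L^4$ on the circle and the Cauchy–Schwarz inequality give $\|Q\|_{L^4}^2\le c\|Q\|_{L^2}\,\sigma(Q)$. Since $\|Q\|_{L^2}$ is bounded,
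$$\langle Q,\delta Q\rangle\ge\sigma(Q)^2-c\|Q\|_{L^2}\|\omega\|_{L^4}^2\ge\sigma(Q)^2-c\,(1+\sigma(Q)).$$
The left side tends to zero along $t_\nu$. So $\sigma(Q)$ is bounded there, and so is $\|Q\|_{L^4}$. ∎

### A.8 Proof of Lemma 3.4

**Step 1: minimal stationary points have order at most $n$.** Let $\mathsf P$ and $\mathsf Y$ solve
$$\mathsf P=\mathcal A\mathsf P\mathcal A^*+\mathcal BVV^*\mathcal B^*,\qquad \mathsf Y=\mathcal A^*\mathsf Y\mathcal A+\mathcal C^*U^*U\mathcal C .$$
In the direction $(FZ,0,HZ)$ we have $\delta\mathcal A=\mathcal A(0\oplus Z)$ and $\delta\mathcal C=\mathcal C(0\oplus Z)$. The derivative of $f$ is therefore $2\operatorname{tr}(Z(\mathsf P\mathsf Y)_{22})$. At a stationary point, $\mathsf P_{22}\mathsf Y_{22}=-\mathsf P_{21}\mathsf Y_{12}$, which has rank at most $n$.

The identities $\Xi F^*=W\Xi$ and $E^*\Xi=\Omega^{1/2}G^*$ do not require balance. They show that $\ker\mathsf P_{22}=\ker\Xi$ is $F^*$-invariant and lies in $\ker G^*$. Similarly, $zUY=UYF+UT_uH$ and $UT_u(\infty)=\Lambda^{1/2}$ show that $\ker\mathsf Y_{22}=\{v:UYv\equiv0\}$ is $F$-invariant and lies in $\ker H$. For a minimal controller both kernels are trivial, so its order is at most $n$.

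At each order, $f$ is a smooth semialgebraic function. Its critical values form a semialgebraic subset of $\mathbb R$ that has measure zero by Sard's theorem, and is therefore finite. Let $\varepsilon_0$ be the least positive critical value over the orders $0,\dots,n$, or $1$ if there is none. The order-zero controller counts as stationary when it is stabilizing.

**Step 2: the limiting cost is one of these critical values.** Consider a balanced flow of finite order. Then $\kappa=0$, and $G,H$ are bounded by Lemma 3.1. Balance gives $\|\mathcal A^*\mathcal A-\mathcal A\mathcal A^*\|_F\le c(1+\|\mathcal A\|_F)$. Since $\mathcal A$ is stable, (6) shows that $\mathcal A$ is bounded.

Take the times of Lemma 3.3, and pass to a subsequence with $\theta(t_\nu)\to\theta_*$. By Step 1 of A.4, $\theta_*=\theta_1\oplus(F_2,0,0)$ with $\theta_1$ balanced and stabilizing. The functions $Q_\nu$ are bounded in $L^4$ and converge almost everywhere to the function $Q$ of $\theta_1$. Hence $\lim_tf(\theta(t))=f(\theta_1)$.

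Let $\Pi_\nu$ be the projections of A.4, with $\Pi_\nu=0$ if $d=0$. Given a direction $(\delta F,\delta G,\delta H)$ at $\theta_1$, extend it by zero, and use at time $t_\nu$ the direction
$$(\Pi_\nu^\perp\,\delta F\,\Pi_\nu^\perp,\ \Pi_\nu^\perp\,\delta G,\ \delta H\,\Pi_\nu^\perp).$$
By (10) and Lemma 2.4(iii), the integrand of $\langle Q_\nu,\delta Q_\nu\rangle$ is $O(\omega_\nu^3)$. It is therefore uniformly integrable. It also converges almost everywhere to the corresponding integrand at $\theta_1$. Since $\nabla f(\theta(t_\nu))\to0$, the point $\theta_1$ is stationary.

Apply (5) to the unobservable subspace of $\theta_1$, and then to the orthogonal complement of its controllable subspace. In each case one side of (5) vanishes, so both subspaces are decoupled orthogonal summands. Deleting them leaves a minimal stationary point with the same cost.

The limiting cost is thus a critical value at some order at most $n$. If the flow starts with $f<\varepsilon_0$, that value is zero. ∎
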